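\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\lead}{lead}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{On the optimality and uniqueness of polyadic decompositions of join tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M\"obius inversion gives an explicit polyadic decomposition of every $n$-dimensional order $d$ join tensor. Kaarnioja showed that this decomposition is shortest possible if $d\geq 2n$ and none of its coefficients vanishes. We work over the complex numbers, allow arbitrary coefficients, and discard the zero terms. We prove that the decomposition attains the symmetric rank whenever $d\geq n+2$, and that this threshold is sharp for every $n\geq2$. If $d\geq n+\sqrt n+5$, then it also attains the canonical rank and is the only decomposition that does so; this threshold is sharp to first order. In both sufficient conditions, $n$ may be replaced by the number of binary digits of the number of terms. As an application, we determine the canonical rank of the LCM tensor on $\{1,\ldots,n\}$ for all orders above a threshold asymptotic to $n/\ln n$.
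\end{abstract}

\noindent\textbf{AMS classification:} 15A69; 06A12; 15B36; 14N07

\section{Introduction}

The GCD and LCM matrices of number theory, whose study goes back to Smith~\cite{smith}, have a common generalization in the meet and join matrices of a semilattice. Their higher order analogues are more recent. Luque~\cite{luque} computed hyperdeterminants of meet tensors, and Ilmonen~\cite{ilmonen} found a polyadic decomposition of meet tensors on meet closed sets. Hakula, Ilmonen, and Kaarnioja~\cite{hik} used the tensor-train format to compute eigenvalues of GCD and LCM tensors, and Choudhury and Panigrahy~\cite{cp} studied the positivity and the determinants of GCD tensors.

Kaarnioja~\cite{kaarnioja} gave explicit polyadic and tensor-train decompositions of join tensors on arbitrary finite subsets of a join semilattice. Assuming that none of the polyadic coefficients vanishes, he bounded the tensor-train rank from below and deduced that both decompositions are optimal when the order $d$ and the dimension $n$ satisfy $d\geq2n$. His lower bound comes from a single unfolding matrix, and on the lattice of subsets no unfolding matrix certifies optimality of the polyadic decomposition when $d<2n$. One may instead group the modes and apply Kruskal's uniqueness theorem~\cite{kruskal} or its generalization by Lovitz and Petrov~\cite{lp}. On the same example, this requires $d\geq(3/2-o(1))n$ (see Remark~\ref{compare}).

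A different kind of lower bound, which adds up the ranks of many unfolding matrices, was introduced for the symmetric rank by Ranestad and Schreyer~\cite{rs}; see also Teitler~\cite{teitler}. Recently, Han, Ju, Kim, Kim, and Sim~\cite{hjkks} used a multigraded form of it to find the canonical ranks of the permanent tensor and of the elementary symmetric polynomials. The permanent tensor is a join tensor with $d=n$. Its rank is $2^{n-1}$, while M\"obius inversion gives it $2^n-1$ terms, so some condition on the order is necessary. The bounds of~\cite{rs,hjkks} require annihilating forms of low degree without common zeros. They do not apply directly to general join tensors, because the forms that annihilate all join tensors vanish at every vector of zeros and ones.

In this paper, we locate the order at which the decomposition becomes optimal. Let $r$ be the number of its nonzero terms, and let $N$ be any positive integer with $r<2^N$. The choice $N=n$ is always admissible, but $N$ can be much smaller than $n$. We prove the following for every complex join tensor, with no assumption on the coefficients.
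\begin{itemize}
\item[(i)] If $d\geq N+2$, then the symmetric rank is $r$. If also $d\geq5$, then the symmetric rank decomposition is unique (Theorem~\ref{symthm}).
\item[(ii)] If $d\geq N+\sqrt N+5$, then the canonical rank is $r$ and the canonical polyadic decomposition is unique (Theorem~\ref{cpthm}).
\end{itemize}
Conversely, for all $n\geq2$ and $2\leq d\leq n+1$ there is a join tensor whose coefficients are all nonzero and whose symmetric rank is less than $r$ (Theorem~\ref{sharp}). The threshold for the symmetric rank is therefore exactly $n+2$. The threshold for the canonical rank is $n+\mathcal O(\sqrt n)$; we do not determine its exact value.

The proofs begin by subtracting from the tensor those terms of a competing decomposition that are multiples of powers of zero-one vectors. We then estimate the ranks of all unfolding matrices of the remainder from both sides. The lower estimate rests on a known bound for Hilbert functions of subsets of the Boolean cube. The upper estimates build on the idea of Ranestad and Schreyer. In the symmetric case, we improve their inequality by an additive term, which is needed to reach $n+2$. In the general case, we replace the absence of common zeros by an average over all sets of modes.

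Section~\ref{prelims} fixes the notation and recalls the results of~\cite{kaarnioja}. Section~\ref{unfold} contains the estimates for unfolding matrices, and Section~\ref{ranks} derives the rank theorems and their sharpness. LCM tensors are treated in Section~\ref{lcmsec}, and Section~\ref{concl} lists the questions that remain.

\section{Notations and preliminaries}\label{prelims}

\subsection{Semilattices}

A \emph{join semilattice} $(P,\preceq,\vee)$ is a poset in which any two elements $x,y$ have a least upper bound $x\vee y$. For a finite set $S=\{x_1,\ldots,x_n\}\subset P$ and $k\geq1$, we write
\[
S^{\vee k}=\{x_{i_1}\vee\cdots\vee x_{i_k}\mid i_1,\ldots,i_k\in\{1,\ldots,n\}\}.
\]
The M\"obius function of a finite poset $Y$ is denoted by $\mu_Y$. For functions $f,c\colon Y\to\C$, M\"obius inversion~\cite[Proposition~3.7.2]{stanley} states that
\begin{equation}\label{mobius}
c_y=\sum_{y'\succeq y}\mu_Y(y,y')f(y')\ \text{ for all }y\in Y
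\quad\Longleftrightarrow\quad
f(y)=\sum_{y'\succeq y}c_{y'}\ \text{ for all }y\in Y.
\end{equation}

\subsection{Tensor decompositions}

Throughout, tensors are elements of $(\C^n)^{\otimes d}$ with $d\geq2$. A \emph{rank-1 tensor} is a nonzero tensor $w^1\otimes\cdots\otimes w^d$, and $w^a$ is its factor in \emph{mode} $a$.

\begin{definition}[Polyadic decomposition]
A \emph{polyadic decomposition} of $A$ is an expression of $A$ as a sum of rank-1 tensors, called its \emph{terms}. It is \emph{symmetric} if each term is of the form $w^{\otimes d}$. The least numbers of terms in a polyadic decomposition and in a symmetric one are the \emph{canonical rank} $\rank_{\rm CP}A$ and the \emph{symmetric rank} $\rank_{\rm Sym}A$. Decompositions attaining them are called \emph{canonical polyadic decompositions} and \emph{symmetric rank decompositions}, respectively.
\end{definition}

Since we work over $\C$, a nonzero multiple of $w^{\otimes d}$ is again of this form. Uniqueness of a decomposition is always meant up to the order of the terms.

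For $0\leq k\leq d$, the \emph{unfolding matrix} $A_k$ is the $n^k\times n^{d-k}$ matrix that has $A_{i_1,\ldots,i_d}$ in row $(i_1,\ldots,i_k)$ and column $(i_{k+1},\ldots,i_d)$. We write $\rho_k(A)=\rank A_k$. The \emph{TT-rank} of $A$ is $\rank_{\rm TT}A=\max_{1\leq k\leq d-1}\rho_k(A)$; see~\cite{oseledets}. Every symmetric tensor satisfies
\begin{equation}\label{chain}
\rank_{\rm TT}A\leq\rank_{\rm CP}A\leq\rank_{\rm Sym}A.
\end{equation}

\begin{definition}[Boolean term]
A \emph{Boolean vector} is a nonzero element of $\{0,1\}^n$. A rank-1 tensor is \emph{Boolean} if it is a multiple of $z^{\otimes d}$ for a Boolean vector $z$. The linear span of the Boolean rank-1 tensors is denoted by $\mathcal B$.
\end{definition}

A nonzero vector is a multiple of a Boolean vector if and only if its nonzero entries are all equal. This holds if and only if it is a common zero of the cubics
\begin{equation}\label{cubics}
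q_{st}(X)=X_sX_t(X_s-X_t),\quad s,t\in\{1,\ldots,n\}.
\end{equation}

\subsection{Join tensors}

Let $(P,\preceq,\vee)$ be a join semilattice, $S=\{x_1,\ldots,x_n\}\subset P$, and $f\colon P\to\C$. The order $d$ \emph{join tensor} $[S_d]_f$ has the entries
\[
([S_d]_f)_{i_1,\ldots,i_d}=f(x_{i_1}\vee\cdots\vee x_{i_d}).
\]
For $y\in S^{\vee d}$, let $z_y\in\{0,1\}^n$ be the indicator vector of $\{i\mid x_i\preceq y\}$, and put
\[
c_y=\sum_{y'\in S^{\vee d},\ y'\succeq y}\mu_{S^{\vee d}}(y,y')f(y'),\qquad r=\#\{y\in S^{\vee d}\mid c_y\neq0\}.
\]

\begin{theorem}[cf.~{\cite[Theorem~3.1]{kaarnioja}}]\label{decthm}
The vectors $z_y$ are distinct Boolean vectors, and
\begin{equation}\label{dec}
[S_d]_f=\sum_{y\in S^{\vee d},\ c_y\neq0}c_y\,z_y^{\otimes d}.
\end{equation}
In particular, $r\leq\#S^{\vee d}<2^n$.
\end{theorem}
\begin{proof}
The $(i_1,\ldots,i_d)$ entry of the right-hand side is the sum of the $c_y$ with $y\succeq x_{i_1}\vee\cdots\vee x_{i_d}$, so~\eqref{dec} follows from~\eqref{mobius}. Each $y\in S^{\vee d}$ is the join of the nonempty set $\{x_i\mid x_i\preceq y\}$. Hence $z_y$ is nonzero and determines $y$.
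\end{proof}

We call~\eqref{dec} the \emph{M\"obius decomposition} of $[S_d]_f$. The result that we improve is the following.

\begin{theorem}[cf.~{\cite[Section~4]{kaarnioja}}]\label{old}
If $c_y\neq0$ for all $y\in S^{\vee d}$, then
\[
2\#S^{\vee\lfloor d/2\rfloor}-\#S^{\vee d}\leq\rank_{\rm TT}[S_d]_f\leq\#S^{\vee\lfloor d/2\rfloor}.
\]
If moreover $d\geq2n$, then the three ranks in~\eqref{chain} are equal to $\#S^{\vee d}$.
\end{theorem}

\section{Unfolding matrices of sums of Boolean terms}\label{unfold}

\subsection{Lower bounds}

For a nonempty set $X\subset\{0,1\}^n$ and $k\geq0$, let $H_k(X)$ be the dimension of the space of functions on $X$ given by polynomials of degree at most $k$. We set $H_{-1}(X)=0$. Sharp lower bounds on $H_k(X)$ in terms of $\#X$ are known: see~\cite{wei,ks,bhl} for the binary field and~\cite{gghny} for general fields and grids. We need a concave version of these bounds, and we include a proof by the usual splitting argument.

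For an integer $k\geq-1$, let $g_k\colon[1,\infty)\to\mathbb R$ be the function that is affine on each interval $[2^p,2^{p+1}]$ and satisfies
\[
g_k(2^p)=\sum_{0\leq i\leq k}\binom pi,\quad p=0,1,2,\ldots.
\]

\begin{lemma}\label{hilbert}
The function $g_k$ is concave, and $H_k(X)\geq g_k(\#X)$ for every nonempty $X\subset\{0,1\}^n$.
\end{lemma}
\begin{proof}
Both claims are trivial for $k=-1$, so let $k\geq0$. By Pascal's rule, the slope of $g_k$ on $[2^p,2^{p+1}]$ is
\begin{equation}\label{slope}
2^{-p}\sum_{0\leq i<k}\binom pi.
\end{equation}
This is the probability of fewer than $k$ heads in $p$ fair coin tosses, which is nonincreasing in $p$. Thus $g_k$ is concave. We also have $g_k(2x)=g_k(x)+g_{k-1}(x)$ for $x\geq1$, since the two sides agree at the powers of two and are affine between them.

We prove the inequality for all $k$ by induction on $\#X$. It is clear if $\#X=1$. Otherwise some coordinate is nonconstant on $X$, and its values split $X$ into sets $X'$ and $X''$ of sizes $a\geq b\geq1$. There is a polynomial $\ell$ of degree one that equals $0$ on $X'$ and $1$ on $X''$. The kernel of restriction to $X'$ contains the products of $\ell$ with all polynomials of degree at most $k-1$. Therefore
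\[
H_k(X)\geq H_k(X')+H_{k-1}(X'')\geq g_k(a)+g_k(2b)-g_k(b)\geq g_k(a+b),
\]
where the last step uses concavity and $a\geq b$.
\end{proof}

Let $N$ be a positive integer with $d\geq N+1$. For $0\leq k\leq d$, we put
\begin{equation}\label{theta}
t_k=\sum_{i>k}\binom Ni\quad\text{and}\quad\theta_k=1-\frac{t_k+t_{d-k}}{2^N-1}.
\end{equation}
Note that $\theta_0=\theta_d=0$.

\begin{lemma}\label{lower}
Let $d\geq N+1$ and $B=\sum_{z\in Z}b_zz^{\otimes d}$, where $Z$ is a set of $u<2^{N+1}$ Boolean vectors and every $b_z$ is nonzero. If $u\geq1$, then $B\neq0$. If $0\leq m\leq\min\{u,2^N-1\}$, then
\[
\rho_k(B)\geq\theta_km\quad\text{for }0\leq k\leq d.
\]
\end{lemma}
\begin{proof}
It suffices to consider $1\leq k\leq d-1$. Let $M_k$ be the $n^k\times u$ matrix with columns $z^{\otimes k}$, $z\in Z$. Its rows are the functions $\prod_{i\in I}z_i$ on $Z$ with $1\leq\#I\leq k$. These monomials vanish at the origin, and together with the constant $1$ they span the polynomial functions of degree at most $k$ on $Z\cup\{0\}$. Hence $\rank M_k=H_k(Z\cup\{0\})-1$. Since $B_k=M_k\,{\rm diag}(b_z)\,M_{d-k}^{\rm T}$, Sylvester's rank inequality and Lemma~\ref{hilbert} give $\rho_k(B)\geq\psi(u)$, where
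\[
\psi(x)=g_k(x+1)+g_{d-k}(x+1)-x-2.
\]
The function $\psi$ is concave on $[0,\infty)$, and
\[
\psi(0)=0,\qquad\psi(1)=1,\qquad\psi(2^N-1)=(2^N-1)\theta_k.
\]
By~\eqref{slope} and the symmetry of the binomial coefficients, its slope on $[2^N-1,2^{N+1}-1]$ is
\[
2^{-N}\Bigg(\sum_{i<k}\binom Ni+\sum_{i>N-d+k}\binom Ni\Bigg)-1.
\]
This is nonnegative because $N-d+k<k$. By concavity, $\psi$ is nondecreasing on $[0,2^{N+1}-1]$. Thus $\rho_k(B)\geq\psi(1)=1$ if $u\geq1$. Likewise $\rho_k(B)\geq\psi(m)$, and concavity on $[0,2^N-1]$ gives $\psi(m)\geq\theta_km$.
\end{proof}

We now compare the M\"obius decomposition with a competitor. Cancelling common points of two decompositions is a standard step in the study of uniqueness; see, e.g.,~\cite{acv}. Here we remove every Boolean term of the competitor, whether or not it occurs in~\eqref{dec}.

\begin{proposition}\label{reduce}
Let the M\"obius decomposition of $[S_d]_f$ have $r<2^N$ terms, and let $d\geq N+1$. Consider a polyadic decomposition of $[S_d]_f$ with at most $r$ terms. Let $m$ be the number of its non-Boolean terms and $B$ their sum. Then $B\in\mathcal B$ and
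\begin{equation}\label{lowerB}
\rho_k(B)\geq\theta_km\quad\text{for }0\leq k\leq d.
\end{equation}
If $m=0$, then the decomposition is the M\"obius decomposition.
\end{proposition}
\begin{proof}
Let $b\leq r-m$ be the number of Boolean terms. Subtract them from~\eqref{dec} and collect the multiples of each $z^{\otimes d}$. This expresses $B$ as in Lemma~\ref{lower}, with
\[
m\leq r-b\leq u\leq r+b<2^{N+1}.
\]
Since also $m\leq r<2^N$, we obtain~\eqref{lowerB}. If $m=0$, then $B=0$, and so $u=0$. Each of the $r$ terms of~\eqref{dec} is then the sum of the terms of the competitor proportional to it. As the competitor has at most $r$ terms, the two decompositions coincide.
\end{proof}

\subsection{An upper bound for symmetric decompositions}\label{upper}

The following notation is used in this subsection and the next. Let
\[
B=\sum_{j=1}^mw_j^1\otimes\cdots\otimes w_j^d
\]
be a polyadic decomposition of a tensor $B\in\mathcal B$. A multilinear form $p$ in the $d$ modes is a linear functional on tensors. Consequently,
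\begin{equation}\label{kill}
\sum_{j=1}^mp(w_j^1,\ldots,w_j^d)=0\quad\text{if }p(z,\ldots,z)=0\text{ for every Boolean vector }z.
\end{equation}
We multiply vectors of $\C^m$ entrywise and put $\langle v,v'\rangle=\sum_jv_jv'_j$. The product of two subspaces is the span of the products of their elements.

For $I\subset\{1,\ldots,d\}$, let $V_I\subset\C^m$ consist of the vectors $\big(p((w_j^a)_{a\in I})\big)_{j=1}^m$, where $p$ is a multilinear form in the modes of $I$. In particular, $V_\emptyset$ is spanned by $\mathbf 1=(1,\ldots,1)$. Let
\[
K_I=\{v\in V_I\mid\langle v,v'\rangle=0\text{ for all }v'\in V_{I^c}\}.
\]
The entries of $B$ are the pairings between a spanning family of $V_I$ and a spanning family of $V_{I^c}$. Since $B$ is symmetric, it follows that
\begin{equation}\label{rankformula}
\rho_{\#I}(B)=\dim V_I-\dim K_I.
\end{equation}

The argument of Ranestad and Schreyer~\cite{rs} gives the next lemma with $3m-2$ in place of $3m-d$. We obtain the additional saving by examining when a product of subspaces fails to grow, in the spirit of Kneser's theorem for codes~\cite{mz}.

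\begin{lemma}\label{symupper}
Let $d\geq5$. If $B\in\mathcal B$ has a symmetric rank decomposition $B=\sum_{j=1}^mw_j^{\otimes d}$ with $m\geq1$ and with no Boolean terms, then
\[
\sum_{k=1}^{d-1}\rho_k(B)\leq3m-d.
\]
\end{lemma}
\begin{proof}
Here $V_I$ depends only on $k=\#I$, and we denote it by $V_k$. It consists of the vectors $(p(w_j))_{j=1}^m$ with $p$ a homogeneous polynomial of degree $k$, so $V_kV_l=V_{k+l}$. We set $V_k=0$ for $k<0$.

Let $Q\subset V_3$ be spanned by the vectors of values of the cubics~\eqref{cubics}. By~\eqref{kill}, the subspace $QV_{k-3}\subset V_k$ is orthogonal to $V_{d-k}$. Hence~\eqref{rankformula} gives
\begin{equation}\label{step}
\rho_k(B)\leq\dim V_k-\dim QV_{k-3}\quad\text{for }0\leq k\leq d.
\end{equation}
No term is Boolean, so no coordinate vanishes identically on $Q$. We may therefore choose $q\in Q$ with no zero entry. We claim that
\begin{equation}\label{growth}
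\dim QV_l\geq\dim V_l+1\quad\text{for }0\leq l\leq d-3.
\end{equation}
Granting this and summing~\eqref{step} over $k$, we obtain
\[
\sum_{k=0}^d\rho_k(B)\leq\dim V_{d-2}+\dim V_{d-1}+\dim V_d-(d-2)\leq3m-d+2.
\]
Since $B$ has symmetric rank $m\geq1$, we have $\rho_0(B)=\rho_d(B)=1$, and the lemma follows.

Suppose that~\eqref{growth} fails for some $l$. Then $QV_l=qV_l$, and multiplication by $V_{d-3-l}$ gives $QV_{d-3}=qV_{d-3}$. Thus $V_{d-3}$ is invariant under multiplication by the elements of $q^{-1}Q$. Let
\[
J=\{j\mid v_j=v_1\text{ for all }v\in q^{-1}Q\}.
\]
For each $i\notin J$, choose $v\in q^{-1}Q$ with $v_i\neq v_1$ and form $(v-v_i\mathbf 1)/(v_1-v_i)$. The product of these vectors is the indicator vector of $J$, so multiplication by this indicator preserves $V_{d-3}$. As $Q$ is orthogonal to $V_{d-3}$, we conclude that
\begin{equation}\label{split}
\sum_{j\in J}q_{st}(w_j)p(w_j)=0
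\end{equation}
for all $s,t$ and all homogeneous polynomials $p$ of degree $d-3$.

Let $w^{[2]}$ denote the entrywise square of $w\in\C^n$. The numbers $q_{st}(w)$ are the $2\times2$ minors of the matrix with columns $w^{[2]}$ and $w$. By the definition of $J$, the nonzero arrays $(q_{st}(w_j))_{s,t}$, $j\in J$, are proportional. The planes spanned by $w_j^{[2]}$ and $w_j$, $j\in J$, thus have proportional Pl\"ucker coordinates, and they are all equal to one plane $\Pi$. Fix $s,t$ with $q_{st}(w_1)\neq0$. Then the projection $\varphi\colon\Pi\to\C^2$ onto the coordinates $s,t$ is bijective.

Let $B'=\sum_{j\in J}w_j^{\otimes d}\in\Pi^{\otimes d}$, and write $\varphi(w_j)=(\alpha_j,\beta_j)$. The entries of $\varphi^{\otimes d}B'$ are the numbers $\nu_i=\sum_{j\in J}\alpha_j^i\beta_j^{d-i}$, $0\leq i\leq d$. Taking $p=X_s^{i-1}X_t^{d-2-i}$ in~\eqref{split} shows that $\nu_{i+1}=\nu_i$ for $1\leq i\leq d-2$. Hence
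\[
\varphi^{\otimes d}B'=\nu_1(1,1)^{\otimes d}+(\nu_d-\nu_1)(1,0)^{\otimes d}+(\nu_0-\nu_1)(0,1)^{\otimes d},
\]
and so $\rank_{\rm Sym}B'\leq3$. The given decomposition of $B$ is shortest possible. It follows that $\#J\leq3$ and that no two of the $w_j$ are proportional. Since $d-3\geq2$, some product $p$ of $d-3$ linear forms vanishes at $w_j$ for all $j\in J\setminus\{1\}$ but not at $w_1$. This contradicts~\eqref{split} and proves~\eqref{growth}.
\end{proof}

\subsection{An upper bound for general decompositions}

A non-Boolean term of a general decomposition may agree with a Boolean term in all modes but one. Forms in the other modes cannot distinguish the two, so the vector $q$ of the preceding proof need not exist. We therefore treat the terms one at a time and average over all sets of modes.

\begin{lemma}\label{cpupper}
Let $d\geq3$. If $B\in\mathcal B$ is a sum of $m$ non-Boolean rank-1 tensors, then
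\[
2^{-d}\sum_{k=0}^d\binom dk\rho_k(B)\leq\Big(\frac12+\frac1{\sqrt d}\Big)m.
\]
\end{lemma}
\begin{proof}
The \emph{leading position} of a nonzero vector is the position of its first nonzero entry. For a subspace $U\subset\C^m$, let $\lead U$ be the set of leading positions of its nonzero vectors, so that $\#\lead U=\dim U$. Call $j$ \emph{active at} $I$ if $j\in\lead V_I\setminus\lead K_I$. By~\eqref{rankformula}, exactly $\rho_{\#I}(B)$ indices are active at $I$. It therefore suffices to show that a fixed $j$ is active at no more than $(1/2+1/\sqrt d)2^d$ sets $I$.

Say that a set $C$ of modes \emph{detects} $j$ if some multilinear form in the modes of $C$ vanishes at $(z,\ldots,z)$ for every Boolean vector $z$, but does not vanish at $(w_j^a)_{a\in C}$. The factors $w_j^a$ are nonzero, so every superset of a detecting set is detecting. We first show that
\begin{equation}\label{conflict}
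\text{if $I\subset I'$ and $I'\setminus I$ detects $j$, then $j$ is not active at both $I$ and $I'$.}
\end{equation}
Indeed, if $j$ is active at $I$, then some $v\in V_I$ has leading position $j$. Multiply $v$ by the vector of values of a detecting form in the modes of $I'\setminus I$. The product lies in $V_{I'}$ and still has leading position $j$. By~\eqref{kill}, it lies in $K_{I'}$. Hence $j$ is not active at $I'$.

Next we choose a mode $a$, a set $F$ of $p$ other modes, and $e\in\{1,2\}$, such that $a$ together with any $e$ modes of $F$ detects $j$.
\begin{itemize}
\item[(i)] Suppose that $w_j^1,\ldots,w_j^d$ are not all proportional. Partition the modes according to proportionality of these factors. Take $a$ in a smallest class, and let $F$ be the complement of that class. Then $p\geq d/2$. The bilinear forms $X_sY_t-X_tY_s$ show that we may take $e=1$.
\item[(ii)] Otherwise all the factors are multiples of one vector $w$, and $q_{st}(w)\neq0$ for some $s,t$. Take any $a$, and let $F$ consist of the other $p=d-1$ modes. The trilinear form $X_sY_t(Z_s-Z_t)$ shows that we may take $e=2$.
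\end{itemize}

By the theorem of de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk~\cite{btk}, the subsets of $F$ can be partitioned into $\binom p{\lfloor p/2\rfloor}$ chains. If $J\subset F$ is not among the top $e$ members of its chain, let $J^+$ be the member $e$ steps above it. For these $J$ and all $R\subset\{1,\ldots,d\}\setminus(F\cup\{a\})$, consider the pairs
\[
\big\{R\cup J,\ R\cup J^+\cup\{a\}\big\}.
\]
No set of modes occurs in two pairs. By~\eqref{conflict}, each pair contains a set at which $j$ is not active. Using the standard estimate $\binom p{\lfloor p/2\rfloor}\leq2^p\sqrt{2/(\pi p)}$, we see that the number of pairs is at least
\[
2^{d-1-p}\bigg(2^p-e\binom p{\lfloor p/2\rfloor}\bigg)\geq2^d\Big(\frac12-\frac e{\sqrt{2\pi p}}\Big).
\]
In case~(i), $e/\sqrt{2\pi p}\leq1/\sqrt{\pi d}$. In case~(ii), $e/\sqrt{2\pi p}=\sqrt{2/(\pi(d-1))}$. Both are at most $1/\sqrt d$ for $d\geq3$.
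\end{proof}

\section{On the rank of join tensors}\label{ranks}

\subsection{On the TT-rank of join tensors}

We begin with a version of Theorem~\ref{old} that permits vanishing coefficients.

\begin{theorem}\label{ttthm}
Let $(P,\preceq,\vee)$ be a join semilattice, $S$ a finite subset of $P$, and $f\colon P\to\C$. Let the M\"obius decomposition of $[S_d]_f$ have $r$ terms, and let $N$ be a positive integer with $r<2^N$. If $d\geq N+1$, then
\[
\big(1-4\exp(-(d-N)^2/(2N))\big)\,r\leq\theta_{\lfloor d/2\rfloor}\,r\leq\rank_{\rm TT}[S_d]_f\leq r.
\]
If $d\geq2N$, then the three ranks in~\eqref{chain} are equal to $r$.
\end{theorem}
\begin{proof}
By~\eqref{dec}, all three ranks are at most $r$. The middle inequality is Lemma~\ref{lower} with $m=u=r$. For $k\geq\lfloor d/2\rfloor$ we have $k+1\geq d/2$, so Hoeffding's inequality gives $t_k\leq2^N\exp(-(d-N)^2/(2N))$. Together with $2^N/(2^N-1)\leq2$, this proves the first inequality. If $d\geq2N$, then $\theta_{\lfloor d/2\rfloor}=1$.
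\end{proof}

\subsection{On the symmetric rank of join tensors}

\begin{theorem}\label{symthm}
Let $(P,\preceq,\vee)$ be a join semilattice, $S$ an $n$-element subset of $P$, and $f\colon P\to\C$. Let the M\"obius decomposition of $[S_d]_f$ have $r$ terms, and let $N$ be a positive integer with $r<2^N$, for instance $N=n$. If $d\geq N+2$, then
\[
\rank_{\rm Sym}[S_d]_f=r.
\]
If also $d\geq5$, then the M\"obius decomposition is the only symmetric rank decomposition of $[S_d]_f$.
\end{theorem}
\begin{proof}
If $d\leq4$, then $N\leq2$ and $d\geq2N$, so Theorem~\ref{ttthm} applies. Let $d\geq5$. By increasing $N$, we may assume that $d=N+2$. We have
\[
\sum_{k=1}^{d-1}t_k=\sum_{i=1}^N(i-1)\binom Ni=N2^{N-1}-(2^N-1),
\]
and therefore
\[
\sum_{k=1}^{d-1}\theta_k=d+1-\frac{N2^N}{2^N-1}=3-\frac N{2^N-1}.
\]
Take any symmetric rank decomposition of $[S_d]_f$. It has at most $r$ terms. Let $m$ and $B$ be as in Proposition~\ref{reduce}, and suppose that $m\geq1$. The $m$ non-Boolean terms form a symmetric rank decomposition of $B$, since a shorter one would shorten the decomposition of $[S_d]_f$. Lemma~\ref{symupper}, inequality~\eqref{lowerB}, and $m\leq2^N-1$ now give
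\[
3m-d\geq\sum_{k=1}^{d-1}\rho_k(B)\geq3m-\frac{Nm}{2^N-1}\geq3m-N=3m-d+2.
\]
This is impossible. Hence $m=0$, and Proposition~\ref{reduce} shows that the decomposition is~\eqref{dec}.
\end{proof}

\subsection{On the CP-rank of join tensors}

Let $\overline\Phi(x)$ be the probability that a standard normal variable exceeds $x$. We use the inequality of Alfers and Dinges in the form proved by Zubkov and Serov~\cite{zs}. If $W$ is binomial with parameters $M$ and $1/2$, and $k$ is an integer with $M/2\leq k<M$, then
\[
\Pr(W>k)\leq\overline\Phi\big(\sqrt{2MD(k/M)}\big),\quad\text{where }D(x)=x\ln(2x)+(1-x)\ln(2(1-x)).
\]
Since $D(x)\geq2(x-1/2)^2$ by Pinsker's inequality, it follows that
\begin{equation}\label{tail}
\Pr(W>k)\leq\overline\Phi\big((2k-M)/\sqrt M\big).
\end{equation}

\begin{theorem}\label{cpthm}
Let $(P,\preceq,\vee)$ be a join semilattice, $S$ an $n$-element subset of $P$, and $f\colon P\to\C$. Let the M\"obius decomposition of $[S_d]_f$ have $r$ terms, and let $N$ be a positive integer with $r<2^N$, for instance $N=n$. If $d\geq N+\sqrt N+5$, then
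\[
\rank_{\rm CP}[S_d]_f=\rank_{\rm Sym}[S_d]_f=r,
\]
and the M\"obius decomposition is the only canonical polyadic decomposition of $[S_d]_f$.
\end{theorem}
\begin{proof}
Take any polyadic decomposition with at most $r$ terms, and let $m$ and $B$ be as in Proposition~\ref{reduce}. It suffices to show that $m=0$. If $m\geq1$, then~\eqref{lowerB} and Lemma~\ref{cpupper} give
\begin{equation}\label{average}
2^{-d}\sum_{k=0}^d\binom dk\theta_k\leq\frac12+\frac1{\sqrt d}.
\end{equation}
Let $X$ and $Y$ be independent binomial variables with $N$ and $d$ trials, respectively, and success probability $1/2$. By~\eqref{theta}, the left-hand side of~\eqref{average} equals
\[
1-\frac{2^{N+1}}{2^N-1}\Pr(X>Y).
\]
The variable $W=X+d-Y$ is binomial with $N+d$ trials, and $X>Y$ if and only if $W>d$. Thus~\eqref{tail} and~\eqref{average} imply that
\[
\Delta(N,d):=\frac{2^{N+1}}{2^N-1}\,\overline\Phi(x)+\frac1{\sqrt d}\geq\frac12,\quad\text{where }x=\frac{d-N}{\sqrt{d+N}}.
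\]
We obtain a contradiction by showing that $\Delta(N,d)<1/2$. As a function of the real variable $d$, the quantity $\Delta(N,d)$ is decreasing. It is therefore enough to consider $d=N+\sqrt N+5$. We use the values
\[
\overline\Phi(1/\sqrt2)<0.24,\quad\overline\Phi(\sqrt2)<0.08,\quad\overline\Phi(1.8)<0.036,\quad\overline\Phi(2)<0.023.
\]
If $N=1$, then $d=7$ and $x>2$, so $\Delta<4\cdot0.023+0.378<1/2$. If $N\in\{2,3,4\}$, then $d>8$ and $x>1.8$, so $\Delta<\frac83\cdot0.036+0.354<1/2$.

Let $N\geq5$ and put $u=1/\sqrt d\leq1/3$. From $\sqrt d\leq\sqrt N+2$ we get $d-N\geq\sqrt d+3$. Since $d+N\leq2d$, this gives $x\geq(1+3u)/\sqrt2$, and so
\[
\Delta\leq\frac{64}{31}\,\overline\Phi\Big(\frac{1+3u}{\sqrt2}\Big)+u.
\]
The right-hand side is convex in $u\in[0,1/3]$. At the endpoints it is less than $\frac{64}{31}\cdot0.24<1/2$ and $\frac{64}{31}\cdot0.08+\frac13<1/2$, respectively. Hence $\Delta<1/2$ in this case too.
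\end{proof}

\subsection{Sharpness of the conditions on the order}

The next construction uses the polarization identity behind the permanent formulae of Ryser and Glynn (see~\cite{glynn}). We choose its two nodes so that two of the terms cancel.

\begin{theorem}\label{sharp}
Let $n\geq2$ and $2\leq d\leq n+1$. Let $P$ be the lattice of subsets of $\{1,\ldots,n\}$ and $S$ the set of singletons. Then there is a function $f\colon P\to\mathbb Z$ such that $c_y\neq0$ for all $y\in S^{\vee d}$ and
\[
\rank_{\rm CP}[S_d]_f\leq\rank_{\rm Sym}[S_d]_f<\#S^{\vee d}.
\]
\end{theorem}
\begin{proof}
The set $S^{\vee d}$ consists of the nonempty sets with at most $d$ elements, and $z_y$ is the indicator vector of $y$. Define
\[
f(x)=\sum_{y\in S^{\vee d},\ y\supset x}(-1)^{\#y}.
\]
By~\eqref{mobius}, $c_y=(-1)^{\#y}$. If $d=2$, then the symmetric rank is the matrix rank, which is at most $n<\#S^{\vee2}$.

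Let $d\geq3$ and $p=d-1\leq n$. For $a,b\in\C$ and $y\subset\{1,\ldots,p\}$, let $v_y\in\C^n$ have the entry $b$ on $y$, the entry $a$ on $\{1,\ldots,p\}\setminus y$, and zeros elsewhere. Put
\[
F(a,b)=\sum_{y\subset\{1,\ldots,p\}}(-1)^{\#y}v_y^{\otimes d}.
\]
An entry of $F(a,b)$ vanishes if one of its indices exceeds $p$. Otherwise it equals $\prod_{i=1}^p(a^{m_i}-b^{m_i})$, where $m_i$ is the number of indices equal to $i$. This product vanishes unless every $m_i$ is positive. In that case one $m_i$ is $2$ and the others are $1$, so the product is $(a-b)^p(a+b)$. Thus
\[
F(a,b)=(b-a)^p(a+b)F(0,1).
\]
Let $\xi$ be a primitive $d$th root of unity. Since $\xi\neq\pm1$, the tensor $F(1,-\xi)$ is a nonzero multiple of $F(0,1)$. Its terms for $y=\emptyset$ and $y=\{1,\ldots,p\}$ cancel, because $1+(-1)^p(-\xi)^d=0$. Hence $\rank_{\rm Sym}F(0,1)\leq2^p-2$. But $F(0,1)$ is the sum of $2^p-1$ terms of~\eqref{dec}, so~\eqref{dec} can be shortened.
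\end{proof}

Let $d_{\rm Sym}(n)$ be the least $d_0\geq2$ such that the M\"obius decomposition attains the symmetric rank for every $n$-dimensional join tensor of every order $d\geq d_0$. Define $d_{\rm CP}(n)$ in the same way for the canonical rank. Theorems~\ref{ttthm}--\ref{sharp} give the following.

\begin{corollary}\label{thresholds}
For every $n\geq2$,
\[
d_{\rm Sym}(n)=n+2\quad\text{and}\quad n+2\leq d_{\rm CP}(n)\leq\min\{2n,\ n+\lceil\sqrt n\,\rceil+5\}.
\]
\end{corollary}

\begin{remark}\label{compare}
Let $S$ be the set of singletons as above, let $n\leq d<2n$, and suppose that all $r=2^n-1$ coefficients are nonzero. Put $h(k)=\#S^{\vee k}=\sum_{1\leq i\leq k}\binom ni$. By Theorem~\ref{old}, every unfolding matrix has rank at most $h(\lfloor d/2\rfloor)<r$. For $n+\sqrt n+5\leq d<2n$, the canonical rank is therefore strictly larger than the TT-rank.

Now group the modes into blocks of sizes $d_1\geq d_2\geq\cdots$. The criterion of Lovitz and Petrov~\cite[Theorem~2]{lp}, which contains that of Kruskal, requires $\sum_ih(d_i)>2r$. As $h\leq r$, there must be at least three blocks, and
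\[
d\,h(d_1)>2r,\qquad d\,h(d_3)>r-h(d_2)=\sum_{i<n-d_2}\binom ni.
\]
The exponential decay of binomial tails then forces $d_1\geq n/2-o(n)$ and $d_2+d_3\geq n-o(n)$. Hence this criterion cannot apply below order $(3/2-o(1))n$.
\end{remark}

\begin{remark}
Reversing the partial order turns meets into joins. Theorems~\ref{ttthm}--\ref{cpthm} therefore hold for meet tensors as well, whether or not $S$ is meet closed.
\end{remark}

\section{Applications to LCM tensors}\label{lcmsec}

In the divisor lattice, the parameter $N$ is much smaller than $n$. Let $n\geq2$ and $S=\{1,\ldots,n\}$, and let $\pi(n)$ be the number of primes not exceeding $n$. For a prime $p\leq n$, put $a_p=\lfloor\log_pn\rfloor$. The number $L=\lcm(1,\ldots,n)=\prod_{p\leq n}p^{a_p}$ has
\[
\tau_n=\prod_{p\leq n}(1+a_p)
\]
divisors. We set $N_n=\lfloor\log_2\tau_n\rfloor+1$.

\begin{corollary}\label{lcmcor}
Let $n\geq2$, let $\alpha\neq0$ be real, and let $A$ be the tensor with entries
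\[
A_{i_1,\ldots,i_d}=\lcm(i_1,\ldots,i_d)^\alpha,\quad i_1,\ldots,i_d\in\{1,\ldots,n\}.
\]
If $d\geq N_n+2$, then $\rank_{\rm Sym}A=\tau_n$. If $d\geq N_n+\sqrt{N_n}+5$, then $\rank_{\rm CP}A=\tau_n$ and the canonical polyadic decomposition of $A$ is unique. Moreover,
\[
N_n=\pi(n)+\mathcal O(\sqrt n/\ln n),
\]
so both thresholds are asymptotic to $n/\ln n$.
\end{corollary}
\begin{proof}
From $1\leq\log_2(1+a_p)\leq a_p$ we get
\[
\pi(n)<N_n\leq1+\sum_{p\leq n}a_p=1+\sum_{j\geq1}\pi(n^{1/j}).
\]
The asymptotic claims follow from the prime number theorem. Every divisor of $L$ is the least common multiple of at most $\pi(n)$ prime powers not exceeding $n$. Since $d>\pi(n)$, the set $S^{\vee d}$ is thus the set of all divisors of $L$. With $\mu$ denoting the arithmetic M\"obius function,
\[
c_y=\sum_{k\mid L/y}\mu(k)(ky)^\alpha=y^\alpha\prod_{p\mid L/y}(1-p^\alpha)\neq0.
\]
Hence $r=\tau_n<2^{N_n}$, and Theorems~\ref{symthm} and~\ref{cpthm} apply.
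\end{proof}

\begin{example}
The lower bound of Theorem~\ref{old} reaches $\#S^{\vee d}$ exactly when $S^{\vee\lfloor d/2\rfloor}=S^{\vee d}$. Each $p^{a_p}$ exceeds $\sqrt n$, so no element of $S$ is divisible by two of these prime powers. The equality therefore holds exactly when $d\geq2\pi(n)$, which for LCM tensors is weaker than the condition $d\geq2n$. Table~\ref{tab} compares this range with Corollary~\ref{lcmcor}.

\begin{table}[ht]
\centering
\begin{tabular}{rrccc}
\hline
$n$&rank $\tau_n$&Theorem~\ref{old}&\multicolumn{2}{c}{Corollary~\ref{lcmcor}}\\
&&&canonical rank&symmetric rank\\
\hline
$100$&$315\cdot2^{21}$&$d\geq50$&$d\geq41$&$d\geq32$\\
$1000$&$3061800\cdot2^{157}$&$d\geq336$&$d\geq198$&$d\geq181$\\
\hline
\end{tabular}
\caption{Orders for which each result determines the rank of the LCM tensor on $\{1,\ldots,n\}$.}\label{tab}
\end{table}
\end{example}

\section{Conclusions}\label{concl}

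Optimality of the M\"obius decomposition of a join tensor is guaranteed once the order slightly exceeds the number $N$ of binary digits of its length. An excess of $2$ suffices for the symmetric rank, and an excess of $1$ does not. An excess of $\sqrt N+5$ suffices for the canonical rank and for uniqueness among all polyadic decompositions. These statements hold on every join semilattice and for every complex-valued function.

Two questions remain. The first is whether $d_{\rm CP}(n)=n+2$ for all $n\geq2$. By Theorem~\ref{symthm}, a negative answer would give a join tensor whose canonical rank is smaller than its symmetric rank; symmetric tensors with this property are known to exist~\cite{lovitz}. The second concerns LCM tensors. Our examples of non-optimality use a particular function on the lattice of subsets, so they leave open the ranks of LCM tensors below the thresholds of Corollary~\ref{lcmcor}.

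\end{document}
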